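# Deep Networks and Narrow Networks can Learn from Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier trained only on mislabeled adversarial examples often predicts well on clean data. Kumano, Kera, and Yamasaki analyzed this phenomenon, called perturbation learning, for two-layer networks whose width grows with the square of the input dimension. Their theorem also assumes an agreement condition: kernel approximations of the two classifiers must already make the same prediction. We prove the success of perturbation learning without that condition, for (Leaky-)ReLU networks of any fixed depth. The required width depends on the top eigenvalue of the data rather than on the dimension, and can be polylogarithmic for Gaussian mixtures. When every label is flipped, we locate the perturbation size at which learning turns from failure to success. For two-layer Leaky-ReLU networks, we obtain a guarantee at every width. Finally, a counterexample shows that the leading term of our margin requirement cannot be dropped, and that the earlier theorem does not hold for all data as stated.

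## 1 Introduction

Small perturbations of an input can change the prediction of a neural network [4]. The feature hypothesis [3] attributes this to class information carried by the perturbations. Its main evidence is perturbation learning. One trains a classifier $f$ on clean data, attacks it, and labels each adversarial example with the target of the attack. A second classifier $g$, trained on these examples alone, then performs well on clean data.

To our knowledge, the most general explanation is that of Kumano, Kera, and Yamasaki [1]. They consider two-layer networks of width $\tilde\Omega(d^2(T_f+T_g)^2)$, where $d$ is the input dimension and $T_f,T_g$ are the training times. They approximate $f$ and $g$ by kernel sums $\hat f$ and $\hat g$. Their theorem asserts that $f$ and $g$ agree wherever both sums are large and have the same sign. They identify width and shallowness as their main limitation. In addition, the sign requirement assumes much of what one wants to explain.

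In this study, we address all three restrictions. Our contributions are as follows:

- For networks of any fixed depth with all hidden layers trained, we show that perturbations align with the signed mean $\mu$ of the training samples, up to an explicit error (Theorem 3.3).
- We bound the disagreement between $f$ and $g$ using the margin $|\langle\mu,z\rangle|$ and explicit statistics of the data, with no agreement condition (Theorem 3.4). For flipped labels, the transition occurs at perturbation size $\|\mu\|$ (Theorem 3.5).
- For two-layer Leaky-ReLU networks, we prove agreement at every width and for arbitrarily long training, simultaneously for all inputs with enough margin (Theorem 3.7).
- We construct a dataset on which all three conditions of [1, Theorem 3.4] hold but the predictions differ (Proposition 3.8).

## 2 Background and Related Work

### 2.1 Feature Hypothesis and Perturbation Learning

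Ilyas et al. [3] introduced perturbation learning, with both random and deterministically wrong target labels. Its first theoretical treatment [2] concerns two-layer Leaky-ReLU networks on nearly orthogonal samples. It splits the learned boundary into a perturbation term and a mislabeled-sample term, a decomposition that we also use. It treats flipped labels under an extra assumption on the features used by $f$. The later work [1] replaces orthogonality by large width. We adopt its setting and compare the results in Table 1.

Input gradients have also been studied for deep random networks [13] and for networks trained on data in a subspace [14, 15]. Those works explain why attacks succeed, and do not analyze a second network trained on the attacks.

### 2.2 Theoretical Framework: Lazy Training and Beyond

Our deep analysis belongs to the lazy regime [5, 6]. Counting activation changes and propagating them through a backward pass follows [7]. Layerwise concentration of the kernel is standard [8]. High-dimensional kernels are known to be nearly linear [9]. Hu et al. [10] used this to approximate early training of two-layer networks of width $d^{1+\Omega(1)}$ by a linear model. We additionally need the *input gradient* of a trained deep network, which an approximation of function values does not control.

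Our narrow analysis rests on the positive lower bound for the Leaky-ReLU slope. This property was used for width-independent guarantees in ordinary supervised learning in [11, 12].

**Table 1.** Comparison with [1]. The spectral parameter $\lambda=O(d)$ is defined in Section 3.2.

| | [1] | Theorem 3.4 | Theorem 3.7 |
|---|---|---|---|
| Depth | Two | **Any fixed** | Two |
| Width | $\tilde\Omega(d^2(T_f+T_g)^2)$ | $\tilde\Omega((1+\lambda T_f+(\lambda+\epsilon^2)T_g)^2)$ | **Any** |
| Agreement condition | Assumed | **Not assumed** | **Not assumed** |
| Activation | (Leaky-)ReLU | (Leaky-)ReLU | Leaky-ReLU |
| Conclusion concerns | One fixed input | A fraction of a test set | All inputs with enough margin |

## 3 Theoretical Results

**Notation.** The average over $n\in[N]$ is $\mathbb E_n$. For a test set $Z$ of $M$ points, $\mathbb E_z$ and $\mathbb P_z$ refer to a uniform $z\in Z$. Operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Positive constants $c,C$ depend only on the depth $L$ and slope $\gamma$. For $\delta\in(0,1)$, put $\Lambda:=\ln(3dmNM/\delta)$. We write $a\lesssim b$ or $a=\tilde O(b)$ when $|a|\le C\Lambda^C b$.

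### 3.1 Problem Setup

**Network.** Let $\phi(s):=\max(\gamma s,s)$ with $\gamma\in[0,1)$. A network with $L$ hidden layers of width $m$ is
$$h^1(x)=Vx+a^1,\qquad h^{l+1}(x)=\frac{U^l}{\sqrt m}\phi(h^l(x))+a^{l+1},\qquad f(x)=\langle\alpha,\phi(h^L(x))\rangle .$$
Entries are initialized independently: those of $V$ from $\mathcal N(0,1/d)$, those of $U^l,a^l$ from $\mathcal N(0,1)$, and those of $\alpha$ from $\mathcal N(0,1/m)$. The readout $\alpha$ is fixed, and the remaining parameters $\theta$ are trained. The case $L=1$ is the network of [1].

**Training.** We run gradient flow on $\mathbb E_n\ell(-y_nf(x_n))$. At a zero preactivation, backpropagation may use any slope in $[\gamma,1]$. Our estimates hold for all such choices and their averages. As in the main theorems of [1], this section uses $\ell(s)=s$. Theorem B.6 covers every loss with $0\le\ell'\le1$, including the logistic loss.

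> **Setting 3.1 (Perturbation learning).** Fix samples $(x_n,y_n)\in\mathbb R^d\times\{\pm1\}$ and a test set $Z$, with all inputs of squared norm at most $2d$. Fix $0<\epsilon\le\sqrt d$ and target labels $y_n^{\rm adv}\in\{\pm1\}$. Train $f$ for time $T_f$, and let
> $$u_n:=\frac{\nabla_xf(x_n;T_f)}{\|\nabla_xf(x_n;T_f)\|},\qquad r_n:=\epsilon y_n^{\rm adv}u_n,\qquad x_n':=\chi x_n+r_n .$$
> If the gradient vanishes, $u_n$ is any unit vector. Scenario (a) is $\chi=0$ and Scenario (b) is $\chi=1$. Train an independently initialized network $g$ of the same architecture on $\{(x_n',y_n^{\rm adv})\}$ for time $T_g$.

We write $f(z)$ and $g(z)$ for the final outputs.

### 3.2 Main Results

Define
$$\mu:=\mathbb E_ny_nx_n,\qquad \mu^{\rm adv}:=\mathbb E_ny_n^{\rm adv}x_n,\qquad \Sigma:=\mathbb E_nx_nx_n^\top+\mathbb E_zzz^\top ,$$
and suppose $\mu\ne0$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$, with $\lambda_{d+1}:=0$. Put
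$$\lambda:=1+\lambda_1,\qquad \sigma:=1+\frac{\|\Sigma\|_F}{\sqrt d},\qquad \nu:=\max_{x\in\{x_n\}\cup Z}\Big|\frac{\|x\|^2}{d}-1\Big| .$$

> **Assumption 3.2 (Width).** For a sufficiently large $C$,
> $$\omega:=\Big(\frac{1+\lambda T_f+(\lambda+\epsilon^2)T_g}{\sqrt m}\Big)^{1/3}\le\frac1{C\Lambda^C}.$$

Since $\lambda+\epsilon^2=O(d)$, the worst case is the scaling of [1]. Otherwise $d$ enters only through $\Lambda$. We first describe the perturbations.

> **Theorem 3.3 (Direction of adversarial perturbation).** There is a constant $\Phi_*=\Phi_*(L,\gamma)>0$ such that, under Assumption 3.2, with probability at least $1-\delta$,
> $$\nabla_xf(x_n;T_f)=T_f(\Phi_*\mu+\xi_n),\qquad \mathbb E_n\|\xi_n\|\lesssim\sigma+\frac1{T_f}+(\omega+\nu)\sqrt\lambda .$$

The margin needed for learning is measured by
$$\mathcal E:=\sigma\sqrt\lambda+\frac{\sqrt\lambda}{T_f}+\min_{k\in[d]}\Big\{\lambda_{k+1}+(\omega+\nu)\sqrt k\,\lambda\Big\}.$$
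Call $z$ *consistent* if $\operatorname{sgn}f(z)=\operatorname{sgn}g(z)=\operatorname{sgn}\langle\mu,z\rangle$.

> **Theorem 3.4 (Perturbation learning, any depth).** Consider either scenario, with any target labels. Under Assumption 3.2, with probability at least $1-\delta$, for every $\rho>0$,
> $$\mathbb P_z\big[\,|\langle\mu,z\rangle|\ge\rho,\ z\text{ is not consistent}\,\big]\lesssim\frac1\rho\Big\{\mathcal E+\frac{\|\mu\|}{\epsilon}\Big(\mathcal E+\frac1{T_g}+\chi\,\mathbb E_z|\langle\mu^{\rm adv},z\rangle|\Big)\Big\}. \tag{1}$$
> For independent uniform target labels, one also has $\mathbb E_z|\langle\mu^{\rm adv},z\rangle|\lesssim\sigma\sqrt{d/N}$.

**Geometrical perspective.** Outside a slab around the hyperplane $\mu^\perp$, the classifiers agree on all but a controlled fraction of the test set. The slab and the fraction can be evaluated without training either network.

**Quantitative perspective.** Margins can be of order $\lambda$, whereas the leading error is $\sigma\sqrt\lambda$. The number $\sigma^2$ measures a typical eigenvalue, weighted by its share of the trace. The bound is therefore useful when the class direction stands out from the bulk of the spectrum. The minimum over $k$ lets the width depend on the number of large eigenvalues instead of $d$.

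Next, we let every training label of $g$ be wrong.

> **Theorem 3.5 (Flipped labels).** Consider Scenario (b) with $y_n^{\rm adv}=-y_n$. Under Assumption 3.2, with probability at least $1-\delta$,
> $$\mathbb E_z\Big|\frac{f(z)}{T_f}-\Phi_*\langle\mu,z\rangle\Big|\lesssim\mathcal E,$$
> $$\mathbb E_z\Big|\frac{g(z)}{T_g}-\Phi_*\Big(\frac\epsilon{\|\mu\|}-1\Big)\langle\mu,z\rangle\Big|\lesssim\frac1{T_g}+\Big(1+\frac\epsilon{\|\mu\|}\Big)\mathcal E+\epsilon^2\sqrt{\frac\lambda d}.$$

The leading term of $g$ changes sign at $\epsilon=\|\mu\|$. The following example makes both theorems concrete.

> **Corollary 3.6 (Gaussian mixture).** Fix $L,\gamma$, $\eta>0$, and $K\ge3$. Let $B:=\ln^{C_0}d$ for a sufficiently large constant $C_0$. Draw training and test inputs with label $y$ independently from $\mathcal N(y\mu_0,I)$, and put $R:=\|\mu_0\|$. Suppose
> $$B\le R\le\sqrt d/B,\quad d\le N,M\le d^K,\quad B^6R^4\le m\le d^K,\quad T_f=T_g=1,\quad\epsilon=\eta R .$$
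> As $d\to\infty$, the test accuracy of $f$ tends to one in probability. The test accuracy of $g$ tends in probability to
>
> - one in Scenario (a), for any target labels;
> - one in Scenario (b), for independent uniform target labels;
> - one if $\eta>1$ and zero if $\eta<1$, in Scenario (b) with flipped labels.

For $R=B$, both the width and the perturbation size can be polylogarithmic, while inputs have norm about $\sqrt d$. At these training times, [1] requires width $\tilde\Omega(d^2)$. Its explicit sufficient condition for agreement also requires $R=\Omega(d^{1/4})$. That condition compares $|\langle\mu,z\rangle|\approx R^2$ with a constant multiple of $\mathbb E_n|\langle x_n,z\rangle|=\Omega(\sqrt d)$.

We now leave the lazy regime. Let
$$\Gamma(z):=\frac{1+\gamma}2|\langle\mu,z\rangle|-\frac{1-\gamma}2\mathbb E_n|\langle x_n,z\rangle| .$$

> **Theorem 3.7 (Perturbation learning, any width).** Let $L=1$, $\gamma>0$, and $m\ge1$. There is $C_*=C_*(\gamma,\delta)$ such that the following holds with probability at least $1-\delta$, simultaneously for all training times, target labels, and $z$ with $\|z\|^2\le2d$. If
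> $$\Gamma(z)>C_*\Big\{1+\frac{\sqrt{m+d}}{T_f}+\frac{\sqrt\lambda}\epsilon\Big(1+\frac{\sqrt{m+d}}{T_g}+\chi\,\mathbb E_n|\langle x_n,z\rangle|\Big)\Big\}, \tag{2}$$
> then $z$ is consistent.

The width disappears from (2) as training continues, and even one neuron is allowed. The inequality $\Gamma(z)>0$ is the explicit sufficient condition of [1] with its weights, which lie in $(0.34,1]$, replaced by one.

Finally, we show that a large margin alone does not force agreement. In Scenario (a), [1] uses
$$\hat f(z):=\mathbb E_ny_n\Phi(x_n,z)\langle x_n,z\rangle,\qquad \hat g_a(z):=\mathbb E_n\Phi(r_n,z)\,\mathbb E_ky_k\Phi(x_n,x_k)\langle x_k,z\rangle ,$$
where $\Phi(x,x')$ is the expectation of $\phi'(h^1_1(x))\phi'(h^1_1(x'))$ at initialization.

> **Proposition 3.8 (Counterexample).** Consider Scenario (a) with $L=1$, $\gamma=0$, $T_f=T_g=1$, and $m=d^K$ for a fixed integer $K\ge3$. Let $\epsilon=c_0\sqrt d$ for a small constant $c_0$. There are training inputs and a point $z$, all of norm $\sqrt d$, such that for any target labels, with probability tending to one,
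> $$\langle\mu,z\rangle=d/100,\qquad \max\{\hat f(z),\hat g_a(z),f(z)\}\le-cd,\qquad g(z)\ge cd .$$

### 3.3 Sketch of Proof

**Lazy training.** Let $b(x)$ be the derivative of the output with respect to $h^1(x)$. The dominant part of the tangent kernel is $\langle b(x),b(z)\rangle\langle x,z\rangle$. We bound the movement of preactivations in mean square over the data, which costs $\lambda$ rather than $d$.

**Theorem 3.3.** The input gradient is $(V_T-V_0)^\top b_T+V_0^\top b_T$. The first term gives $T\Phi_*\mu$. The second is of size $1+\kappa\sqrt{m/d}$, where $\kappa$ is the fraction of changed activations. The usual estimate $\kappa\sim m^{-1/3}$ makes this grow with the width. We improve it to $m^{-1/2}$ by a self-bounding inequality. The key point is that the linearized change of a preactivation is a combination of Gaussian linear forms in $\alpha$.

**Theorem 3.4.** The vectors $y_n^{\rm adv}r_n$ are close to $\epsilon\mu/\|\mu\|$ on average, and $g$ adds them with positive weights. To replace the remaining kernel factors by $\Phi_*$, we use concentration on the top $k$ eigenvectors. On their complement, the inner-product form of the kernel gives an error $O(\lambda_{k+1})$ with no concentration.

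**Theorem 3.7.** At any width, each neuron moves along a combination of the $y_nx_n$ with coefficients in $[\gamma,1]$. All such combinations lie on the same side of $z^\perp$ when $\Gamma(z)>0$. This property passes to the perturbations and then to $g$.

### 3.4 Comparison with Prior Work and Limitations

**Relation to the earlier theorem.** In Proposition 3.8, the width assumption of [1] holds, both of its margin thresholds are $\tilde O(1)$, and its agreement condition holds. Thus [1, Theorem 3.4] fails as stated. In that paper's representation of $g$, the normalizer $\|\nabla_xf(x_n)\|$ is moved outside a sum over $n$, although it depends on $n$. Our example exploits this step. Our theorems therefore replace the conditions of [1] rather than contain them, and our proofs use no result from it.

**Necessity of the leading term.** In the same example, take $Z=\{z\}$ and $\rho=d/100$. The left side of (1) is one and $\sigma\sqrt\lambda=\Theta(d)$. Since $\nu=0$, $\lambda_2=O(1)$, and $\omega=O(d^{-1/6})$, all other contributions in the braces are $O(d^{5/6})$. Hence $\sigma\sqrt\lambda$ cannot in general be reduced by a power of $d$.

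**Limitations.** Theorem 3.4 is valid for all bounded data, but is informative only when norms are nearly equal and $\sigma\ll\sqrt\lambda$. This excludes flat spectra and $\lambda=\Theta(d)$. In this range the networks act almost linearly, so we do not explain the transfer of high-level features. We do not track the dependence on depth. Theorem 3.7 allows unequal norms and $\lambda=\Theta(d)$, but excludes ReLU and needs $\epsilon=\Omega(\sqrt\lambda)$ in Scenario (b). Deep networks outside the lazy regime remain open.

## 4 Conclusion

We derived prediction agreement in perturbation learning from explicit conditions on the data. The guarantees cover deep networks whose width can be far below the input dimension, and two-layer Leaky-ReLU networks of every width. We also identified the threshold for flipped labels and showed that some restriction on the data is unavoidable.

## A Lemmas

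Besides the inequalities of Hoeffding and Bernstein [17], we use three standard facts.

- **(T1)** If $\mathcal G$ is a standard Gaussian matrix with $k$ rows and $H$ is fixed, then $\|\mathcal GH\|\le\|H\|_F+(\sqrt k+t)\|H\|$ with probability at least $1-e^{-t^2/2}$ [16, Section 10].
- **(T2)** If $v\sim\mathcal N(0,I_m/m)$, then $|v^\top Hv-\operatorname{tr}H/m|\le C\|H\|(\sqrt{t/m}+t/m)$ with probability at least $1-2e^{-t}$ (Hanson–Wright [17]).
- **(T3)** The empirical distribution function of $m$ i.i.d. variables is uniformly within $\sqrt{t/(2m)}$ of the true one with probability at least $1-2e^{-t}$ [18].

> **Lemma A.1 (Second moments).** For any vectors $x_n,\psi_n$ and matrix $H$,
> $$\|\mathbb E_n\psi_nx_n^\top\|_F^2\le\|\mathbb E_nx_nx_n^\top\|\,\mathbb E_n\|\psi_n\|^2,\qquad \mathbb E_n\|Hx_n\|^2\le\|\mathbb E_nx_nx_n^\top\|\,\|H\|_F^2 .$$

*Proof.* For a unit vector $v$, Cauchy–Schwarz gives $(\mathbb E_n\psi_{n,i}\langle x_n,v\rangle)^2\le\mathbb E_n\psi_{n,i}^2\,\mathbb E_n\langle x_n,v\rangle^2$. Maximize over $v$ and sum over $i$. The second claim follows by summing over the rows of $H$. ∎

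This lemma, $\operatorname{tr}\Sigma\le4d$, and $\lambda_1^2\le\|\Sigma\|_F^2\le\lambda_1\operatorname{tr}\Sigma$ give
$$\|\mu\|\le\sqrt\lambda,\qquad\lambda\le5d,\qquad\lambda\le\sigma\sqrt d,\qquad\sigma\le3\sqrt\lambda . \tag{A1}$$

Put $A^l:=U^l/\sqrt m$ and $D^l(x):=\operatorname{diag}\phi'(h^l(x))$. The backward pass is
$$p^L=\alpha,\qquad b^l=D^lp^l,\qquad p^l=A^{l\top}b^{l+1}.$$
Thus $\nabla_Vf=b^1x^\top$, $\nabla_{a^l}f=b^l$, $\nabla_{U^l}f=b^{l+1}\phi(h^l)^\top/\sqrt m$, and $\nabla_xf=V^\top b^1$. At initialization, define
$$G^{l,j}:=A^{l-1}D^{l-1}\cdots A^jD^j,\qquad J^l:=G^{l,1}V,\qquad\Phi_0(x,x'):=\langle b^1(x),b^1(x')\rangle ,$$
with $G^{j,j}=I$. Let $P_S$ be the projection onto the coordinates in $S\subset[m]$.

> **Lemma A.2 (Properties of the initial network).** Fix at most $N+M$ points of norm at most $3\sqrt d$, and let $m\ge C\Lambda^C$. With probability at least $1-\delta$, the following hold at initialization for all these points $x,x'$ and all $j\le l$.
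>
> (a) $\|\alpha\|,\|A^l\|\le C$; $\ \|V\|_F,\|h^l(x)\|\le C\sqrt m$; and $\|V\|\le C(1+\sqrt{m/d})$.
>
> (b) For all $u\ge0$, $\#\{i:|h_i^l(x)|\le u\}\lesssim mu+\sqrt m$.
>
> (c) $|f(x;0)|\lesssim1$ and $\|p^l(x)\|_\infty+\|G^{l,j}(x)b^j(x')\|_\infty\lesssim m^{-1/2}$.
>
> (d) $\|V^\top b^1(x)\|\lesssim1$, and $\|P_SJ^l(x)\|\lesssim1+\sqrt{|S|/d}$ for all $S$.
>
> (e) $c\le\Phi_0(x,x')\le C$, and for a constant $\Phi_*>0$,
> $$|\Phi_0(x,x')-\Phi_*|\lesssim\frac1{\sqrt m}+\Big|\frac{\|x\|^2}d-1\Big|+\Big|\frac{\|x'\|^2}d-1\Big|+\frac{|\langle x,x'\rangle|}d .$$

*Proof.* Expose the layers in order, and $\alpha$ last. We apply each tail bound with failure probability $e^{-C\Lambda}$, and take a union bound over points, pairs, layers, and coordinates.

(a) Apply (T1) to the weights, the biases, and $Vx$. The bound on $h^l$ follows by induction.

(b) Given the earlier layers, the $h_i^l(x)$ are i.i.d. Gaussians of variance at least one. Apply (T3).

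(c) The output $f(x;0)$, and each coordinate of the two vectors, has the form $\langle\alpha,v\rangle$ with $v$ independent of $\alpha$. By (a), $\|v\|\le C\sqrt m$ for the output and $\|v\|\le C$ otherwise. Apply the Gaussian tail bound.

(d) Write $J^l=\mathcal GH$, with $H=I/\sqrt d$ for $l=1$ and $H=D^{l-1}J^{l-1}/\sqrt m$ otherwise. Here $\mathcal G$ is standard Gaussian and independent of $H$. By (a), $\|H\|_F\le C$ and $\|H\|\le C(m^{-1/2}+d^{-1/2})$. Apply (T1) to the rows in $S$ with $t^2=C|S|\Lambda$, which permits a union bound over all nonempty $S$. For $V^\top b^1$, use $\mathcal G=\sqrt m\,\alpha^\top$ and $H=D^LJ^L/\sqrt m$.

(e) Let $F^l:=D^lG^{l,1}$, and put
$$t_l:=\frac1m\operatorname{tr}\big(F^l(x)F^l(x')^\top\big),\qquad\hat\pi_l:=\frac1m\sum_i\phi'(h_i^l(x))\phi'(h_i^l(x')) .$$
Since $b^1=F^{L\top}\alpha$, (T2) gives $\Phi_0=t_L+\tilde O(m^{-1/2})$. If $A_i^\top$ is the $i$th row of $A^l$, then
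$$t_{l+1}=\frac1m\sum_i\phi'(h_i^{l+1}(x))\phi'(h_i^{l+1}(x'))\,A_i^\top F^l(x)F^l(x')^\top A_i .$$
By (T2), every quadratic form here equals $t_l+\tilde O(m^{-1/2})$. As $t_1=\hat\pi_1$, we get $\Phi_0=\prod_l\hat\pi_l+\tilde O(m^{-1/2})$.

Given the earlier layers, the pairs $(h_i^l(x),h_i^l(x'))$ are i.i.d. $\mathcal N(0,Q^l)$ with $\|Q^l\|\le C$. For $v\sim\mathcal N(0,Q)$, define
$$\pi(Q):=\mathbb E\,\phi'(v_1)\phi'(v_2),\qquad\mathcal F(Q):=\mathbb E\,\phi(v)\phi(v)^\top+\mathbf1\mathbf1^\top .$$
By Hoeffding and Bernstein, $\hat\pi_l=\pi(Q^l)+\tilde O(m^{-1/2})$ and $Q^{l+1}=\mathcal F(Q^l)+\tilde O(m^{-1/2})$. The two preactivations share an independent standard Gaussian bias, and their other parts have bounded variance. Both are therefore positive with probability at least $c$. Hence $\pi(Q^l)\ge c$, which gives the lower bound on $\Phi_0$. The upper bound follows from (a).

Set $Q_*^1:=I+\mathbf1\mathbf1^\top$, $Q_*^{l+1}:=\mathcal F(Q_*^l)$, and $\Phi_*:=\prod_l\pi(Q_*^l)$. Each $Q_*^l$ is positive definite, because $\phi(v_1),\phi(v_2)$ are linearly independent when $v$ has full support. Differentiating the Gaussian density shows that $\pi$ and $\mathcal F$ are smooth near $Q_*^l$. They are also bounded on bounded sets, so
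$$|\pi(Q^l)-\pi(Q_*^l)|+\|\mathcal F(Q^l)-\mathcal F(Q_*^l)\|\le C\|Q^l-Q_*^l\| .$$
The entries of $Q^1-Q_*^1$ are, up to sign, the last three terms in (e). Induction on $l$ completes the proof. ∎

> **Lemma A.3 (Counting sign changes).** Let $h\in\mathbb R^m$ satisfy Lemma A.2(b), and let $h'=h+q+\zeta$. Then
> $$\frac1m\#\{i:h_ih_i'\le0\}\lesssim\|q\|_\infty+\frac1{\sqrt m}+\Big(\frac{\|\zeta\|^2}m\Big)^{1/3}.$$

*Proof.* Take $u:=(\|\zeta\|^2/m)^{1/3}$. A counted index satisfies $|\zeta_i|>u$ or $|h_i|\le\|q\|_\infty+u$. At most $mu$ indices are of the first kind, and Lemma A.2(b) bounds the second kind. ∎

## B Main Proof

### B.1 Lazy Training

We treat both networks at once, writing $f$, $X=\{x_n\}$, and $T$ for the network, its training inputs, and its training time. Set $\lambda':=\lambda$ for the first network and $\lambda':=2(\lambda+\epsilon^2)$ for the second. In both cases,
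$$1+\|\mathbb E_nx_nx_n^\top\|\le\lambda',\qquad\tau:=\frac{T\lambda'}{\sqrt m}\le2\omega^3,\qquad \frac1{\sqrt m}\le\omega^3 .$$
The inputs have norm at most $3\sqrt d$ and are independent of that network's initialization. We work on the event of Lemma A.2 for $X\cup Z$. For any loss with $0\le\ell'\le1$, the flow is
$$\dot\theta=\mathbb E_nc_n(t)\nabla_\theta f(x_n;t),\qquad|c_n(t)|\le1 .$$
Put $\bar c_n:=T^{-1}\int_0^Tc_n$ and $\theta_{\rm lin}(t):=\mathbb E_n\big(\int_0^tc_n\big)\nabla_\theta f(x_n;0)$.

Subscripts $0,t,T$ denote time, and $\Delta$ denotes the change from time $0$ to $t$. For $P\in\{X,Z\}$, let $|v|_P$ be the root mean square of $\|v(x)\|$ over $P$. Define
$$S_t^l(x):=\{i:h_{0,i}^l(x)h_{t,i}^l(x)\le0\},\qquad\kappa_t(x):=\sum_l\frac{|S_t^l(x)|}m,\qquad\bar\kappa:=\sup_{t\le T}\mathbb E_n\kappa_t(x_n).$$

Call a backward pass *admissible* if it uses the weights $A_t^l$ and diagonal matrices with entries in $[\gamma,1]$ that equal $D_0^l$ outside $S_t^l$. The true pass at time $t$ is admissible. So is the pass $\bar b^l$ built from the secant slopes $\bar D^l$, for which $\phi(h_t^l)-\phi(h_0^l)=\bar D^l\Delta h^l$. With
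$$\iota^1:=\Delta Vx+\Delta a^1,\qquad\iota^{l+1}:=\Delta A^l\phi(h_0^l)+\Delta a^{l+1},$$
we have the exact identities
$$\Delta h^1=\iota^1,\qquad\Delta h^{l+1}=A_t^l\bar D^l\Delta h^l+\iota^{l+1},\qquad\Delta f=\sum_l\langle\bar b^l,\iota^l\rangle . \tag{A2}$$

> **Lemma B.1 (Stability).** For $t\le T$ and $P\in\{X,Z\}$:
>
> (a) $\|\Delta V\|_F\le CT\sqrt{\lambda'}$, $\ \|\Delta U^l\|_F+\|\Delta a^l\|\le CT$, $\ \|\Delta A^l\|\le C\tau$, and $|\Delta h^l|_P\le C\tau\sqrt m$.
>
> (b) Every admissible pass satisfies $\|\tilde p^l(x)-p_0^l(x)\|+\|\tilde b^l(x)-b_0^l(x)\|\lesssim\sqrt{\kappa_t(x)}+\tau$.
>
> (c) The mean of $\kappa_t$ over $P$ is $\tilde O(\omega^2)$.
>
> (d) $\|\Delta V-V_{\rm lin}\|_F\lesssim T\sqrt{\lambda'}(\sqrt{\bar\kappa}+\tau)$. The corresponding errors for $U^l$ and $a^l$ are $\tilde O(T(\sqrt{\bar\kappa}+\tau))$.

*Proof.* (a) Stop at the first time when $\|\Delta A^l\|=1$ or $|\Delta h^l|_X=\sqrt m$ for some $l$. Until then, $\|b_t^l\|\le C$ and $|h_t^l|_X\le C\sqrt m$. Thus $\|\dot U^l\|_F+\|\dot a^l\|\le C$, and Lemma A.1 gives $\|\dot V\|_F\le C\sqrt{\lambda'}$. Integration gives the parameter bounds. Lemma A.1 then gives $|\iota^l|_P\le CT\lambda'$, and (A2) gives the same bound for $\Delta h^l$. Since $\tau$ is small, the stopping time exceeds $T$.

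(b) Induct downward from $\tilde p^L=p_0^L$, using
$$\tilde b^l-b_0^l=(\tilde D^l-D_0^l)p_0^l+\tilde D^l(\tilde p^l-p_0^l),\qquad\tilde p^l-p_0^l=A_t^{l\top}(\tilde b^{l+1}-b_0^{l+1})+\Delta A^{l\top}b_0^{l+1}.$$
By Lemma A.2(c), $\|(\tilde D^l-D_0^l)p_0^l\|\lesssim\sqrt{\kappa_t(x)}$.

(c) Apply Lemma A.3 with $q=0$ and $\zeta=\Delta h^l$. Jensen's inequality bounds the mean by $\tilde O(m^{-1/2}+\tau^{2/3})$.

(d) By (a) and (b), $|\Delta b^l|_X+|\Delta\phi(h^l)|_X/\sqrt m\lesssim\sqrt{\bar\kappa}+\tau$ at all times. Subtract the parameter gradients at times $t$ and $0$ and integrate, using Lemma A.1 for $V$. ∎

> **Lemma B.2 (Representation of the prediction).**
> $$\mathbb E_z\Big|\frac{f(z;T)}T-\mathbb E_n\bar c_n\Phi_0(x_n,z)\langle x_n,z\rangle\Big|\lesssim1+\frac1T+\omega\sqrt{\lambda\lambda'} .$$

*Proof.* By (A2), Lemma A.2(c), and Lemma B.1(a),
$$f(z;T)=\langle\bar b^1(z),\Delta Vz\rangle+\tilde O(1+T).$$
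The kernel sum equals $\langle b_0^1(z),V_{\rm lin}z\rangle/T$. By Cauchy–Schwarz and Lemma A.1, the mean absolute difference of the two inner products is at most
$$\sqrt\lambda\,\big(|\bar b^1-b_0^1|_Z\|\Delta V\|_F+C\|\Delta V-V_{\rm lin}\|_F\big)\lesssim T\omega\sqrt{\lambda\lambda'} .\qquad∎$$

The next two lemmas concern the first network, so $\lambda'=\lambda$.

> **Lemma B.3 (Refined count of sign changes).** $\bar\kappa+\tau\lesssim(1+T\sigma\sqrt d)/\sqrt m$.

*Proof.* Fix $t\le T$ and $x\in X$. Replacing $\Delta\theta$ by $\theta_{\rm lin}$ in $\iota^j$ gives
$$\iota_{\rm lin}^j(x)=\mathbb E_n\Big(\int_0^tc_n\Big)K^j(x_n,x)\,b_0^j(x_n).$$
Here $K^1(x',x)=1+\langle x',x\rangle$ and $K^{j+1}(x',x)=1+\langle\phi(h_0^j(x')),\phi(h_0^j(x))\rangle/m=O(1)$. Let $q^l:=\sum_{j\le l}G^{l,j}(x)\iota_{\rm lin}^j(x)$. By Lemma A.2(c),
$$\|q^l\|_\infty\lesssim s(x):=\frac T{\sqrt m}\big(1+\mathbb E_n|\langle x_n,x\rangle|\big).$$

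Put $\zeta^l:=\Delta h^l-q^l$. Then $\zeta^1=\iota^1-\iota^1_{\rm lin}$. Subtracting $q^{l+1}=A_0^lD_0^lq^l+\iota_{\rm lin}^{l+1}$ from (A2) yields
$$\zeta^{l+1}=A_0^l\bar D^l\zeta^l+A_0^l(\bar D^l-D_0^l)q^l+\Delta A^l\bar D^l\Delta h^l+\iota^{l+1}-\iota_{\rm lin}^{l+1}.$$
The vector $(\bar D^l-D_0^l)q^l$ has at most $m\kappa_t(x)$ nonzero entries. Therefore
$$\frac{\|\zeta^l\|}{\sqrt m}\lesssim s(x)\sqrt{\kappa_t(x)}+Y(x),\qquad Y(x):=\frac1{\sqrt m}\sum_j\big(\|\iota^j-\iota_{\rm lin}^j\|+\tau\|\Delta h^j\|\big).$$
Lemmas A.1 and B.1(a,d) give $|Y|_X\lesssim\tau(\sqrt{\bar\kappa}+\tau)$. By Lemma A.3,
$$\kappa_t(x)\lesssim s(x)+m^{-1/2}+Y(x)^{2/3}+s(x)^{2/3}\kappa_t(x)^{1/3}.$$

For nonnegative numbers, $u\le H(v+w^{2/3}u^{1/3})$ implies $u\le2Hv+(2H)^{3/2}w$. This removes the last term. Average over $X$, apply Jensen's inequality, and take the supremum over $t$:
$$\bar\kappa\lesssim\mathbb E_ns(x_n)+m^{-1/2}+\tau^{4/3}+\tau^{2/3}\bar\kappa^{1/3}.$$
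The same implication gives $\bar\kappa\lesssim\mathbb E_ns(x_n)+m^{-1/2}+\tau$. Finally, $1+\mathbb E_n\mathbb E_k|\langle x_n,x_k\rangle|\le1+\|\Sigma\|_F\le\sigma\sqrt d$, and $\lambda\le\sigma\sqrt d$. ∎

> **Lemma B.4 (Representation of the input gradient).**
> $$\mathbb E_n\Big\|\frac{\nabla_xf(x_n;T)}T-\mathbb E_k\bar c_k\Phi_0(x_k,x_n)x_k\Big\|\lesssim\sigma+\frac1T+\omega\sqrt\lambda .$$

*Proof.* Write $\nabla_xf=\Delta V^\top b_T^1+V_0^\top b_T^1$. The kernel sum is $V_{\rm lin}^\top b_0^1(x_n)/T$. By Lemma B.1,
$$|\Delta V^\top b_T^1-V_{\rm lin}^\top b_0^1|_X\lesssim T\omega\sqrt\lambda .$$
For the other term, iterate the identity
$$\Delta b^l=\Delta D^lp_T^l+D_0^l\Delta A^{l\top}b_T^{l+1}+D_0^lA_0^{l\top}\Delta b^{l+1},$$
where only the first term is present for $l=L$. Since $J^{l+1}=A_0^lD_0^lJ^l$,
$$V_0^\top\Delta b^1=\sum_{l\le L}J^{l\top}\Delta D^lp_T^l+\sum_{l<L}J^{l\top}D_0^l\Delta A^{l\top}b_T^{l+1}.$$
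Let $S=S_T^l(x)$ and $\kappa=\kappa_T(x)\le L$. By Lemmas A.2(c,d) and B.1(b), a term of the first sum has norm at most
$$\|P_SJ^l\|\big(\|P_Sp_0^l\|+\|\Delta p^l\|\big)\lesssim\big(1+\sqrt{m\kappa/d}\big)(\sqrt\kappa+\tau).$$
A term of the second sum has norm at most $C(1+\sqrt{m/d})\tau$. Adding $\|V_0^\top b_0^1\|\lesssim1$ gives
$$\|V_0^\top b_T^1(x)\|\lesssim1+(\kappa_T(x)+\tau)\sqrt{m/d}.$$
By Lemma B.3, its mean over $X$ is $\tilde O(1+T\sigma)$. ∎

### B.2 Main Part

From now on, $x_n$ denotes a clean input. Let $\Phi_f$ and $\Phi_g$ be the initial kernels $\Phi_0$ of the two networks.

> **Lemma B.5 (Linearization).** Take either $\Psi(n,z):=\Phi_f(x_n,z)-\Phi_*$ and $\epsilon':=0$, or, in Scenario (b), $\Psi(n,z):=\Phi_g(x_n',z)-\Phi_*$ and $\epsilon':=\epsilon$. Then
> $$\big(\mathbb E_z\mathbb E_n\Psi(n,z)^2\big)^{1/2}\lesssim\omega+\nu+\frac{\sigma+\epsilon'}{\sqrt d}. \tag{A3}$$
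> Moreover, for all $c_n\in[-1,1]$,
> $$\mathbb E_z\big|\mathbb E_nc_n\Psi(n,z)\langle x_n,z\rangle\big|\lesssim\mathcal E+\epsilon'\sigma .$$

*Proof.* Both second-moment matrices are dominated by $\Sigma$. Hence, for every orthogonal projection $\Pi$,
$$\mathbb E_z\mathbb E_n\langle\Pi x_n,z\rangle^2\le\|\Pi\Sigma\Pi\|_F^2 .$$
The case $\Pi=I$ and Lemma A.2(e) give (A3). Moving $x_n$ by $\epsilon'$ changes the bound in that lemma by $O(\epsilon'/\sqrt d)$.

Now let $\Pi$ project onto the top $k$ eigenvectors of $\Sigma$, so that $\|\Pi\Sigma\Pi\|_F\le\min(\sqrt k\lambda,\sigma\sqrt d)$. By Cauchy–Schwarz and (A3), the contribution of $\langle\Pi x_n,z\rangle$ is
$$\tilde O\big((\omega+\nu)\sqrt k\lambda+\sigma^2+\epsilon'\sigma\big).$$

For the complement, write $\Psi(n,z)=\langle\psi_n,\psi'(z)\rangle$ by appending $\sqrt{\Phi_*}$ and $-\sqrt{\Phi_*}$ to the two vectors $b_0^1$. Both resulting vectors have norm at most $C$. The contribution at $z$ is
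$$\langle\psi'(z),H\Pi^\perp z\rangle,\qquad H:=\mathbb E_nc_n\psi_n(\Pi^\perp x_n)^\top .$$
Lemma A.1 gives $\|H\|_F\le C\sqrt{\lambda_{k+1}}$, and then $\mathbb E_z\|H\Pi^\perp z\|\le C\lambda_{k+1}$. Minimize over $k$ and use $\sigma^2\le3\sigma\sqrt\lambda$. ∎

For a general loss, let $w_n,w_n'\in[0,1]$ be the time averages of $\ell'$ at sample $n$ during the training of $f$ and $g$. Redefine $\mu:=\mathbb E_nw_ny_nx_n$ and $\mu^{\rm adv}:=\mathbb E_nw_n'y_n^{\rm adv}x_n$, and put $\bar w:=\mathbb E_nw_n'$. All weights equal one for the identity loss.

> **Theorem B.6 (Perturbation learning, general case).** Suppose $0\le\ell'\le1$ and Assumption 3.2. With probability at least $1-\delta$, the conclusion of Theorem 3.3 holds and
> $$\mathbb E_z\Big|\frac{f(z)}{T_f}-\Phi_*\langle\mu,z\rangle\Big|\lesssim\mathcal E . \tag{A4}$$
> If $\mu\ne0$, then $\bar\Phi(z):=\mathbb E_nw_n'\Phi_g(x_n',z)\ge c\bar w$ satisfies
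> $$\mathbb E_z\Big|\frac{g(z)}{T_g}-\frac\epsilon{\|\mu\|}\bar\Phi(z)\langle\mu,z\rangle-\chi\Phi_*\langle\mu^{\rm adv},z\rangle\Big|\lesssim\frac1{T_g}+\Big(1+\frac\epsilon{\|\mu\|}\Big)\mathcal E . \tag{A5}$$
> If also $\bar w>0$, then (1) holds with its right side divided by $\bar w$.

*Proof.* Apply Lemma A.2 with $\delta/2$ to $f$, and then to $g$ conditionally on $f$ and the target labels. Lemmas B.2 and B.5 give (A4).

The proof of (A3) also applies with the training inputs in place of $Z$. By Lemma A.1,
$$\mathbb E_n\big\|\mathbb E_kw_ky_k(\Phi_f(x_k,x_n)-\Phi_*)x_k\big\|\lesssim\sqrt\lambda\,(\omega+\nu+\sigma/\sqrt d).$$
Together with Lemma B.4 and $\lambda\le5d$, this proves the estimate of Theorem 3.3. In particular, $\sqrt\lambda\,\mathbb E_n\|\xi_n\|\lesssim\mathcal E$.

Let $\hat\mu:=\mu/\|\mu\|$. The triangle inequality gives $\|u_n-\hat\mu\|\le2\|\xi_n\|/(\Phi_*\|\mu\|)$, including when the gradient vanishes. Thus
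$$\mathbb E_z\mathbb E_n|\langle u_n-\hat\mu,z\rangle|\le\sqrt\lambda\,\mathbb E_n\|u_n-\hat\mu\|\lesssim\mathcal E/\|\mu\| . \tag{A6}$$

By Lemma B.2, $g(z)/T_g$ equals
$$\epsilon\,\mathbb E_nw_n'\Phi_g(x_n',z)\langle u_n,z\rangle+\chi\,\mathbb E_nw_n'y_n^{\rm adv}\Phi_g(x_n',z)\langle x_n,z\rangle$$
up to mean absolute error $\tilde O(1+1/T_g+\omega\lambda+\epsilon\omega\sqrt\lambda)$. Apply (A6) to the first sum and Lemma B.5 to the second. Since $\|\mu\|\le\sqrt\lambda$, both $\epsilon\omega\sqrt\lambda$ and $\epsilon\sigma$ are at most $\epsilon\mathcal E/\|\mu\|$. This proves (A5). The bound $\bar\Phi\ge c\bar w$ follows from Lemma A.2(e).

Finally, suppose that $|\langle\mu,z\rangle|\ge\rho$ and $z$ is not consistent. Then
$$\Big|\frac{f(z)}{T_f}-\Phi_*\langle\mu,z\rangle\Big|\ge\Phi_*\rho\qquad\text{or}\qquad\Big|\frac{g(z)}{T_g}-\epsilon\bar\Phi(z)\langle\hat\mu,z\rangle\Big|\ge\frac{c\bar w\epsilon\rho}{\|\mu\|}.$$
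Markov's inequality, (A4), and (A5) give the last claim. ∎

**Proof of Theorems 3.3 and 3.4.** Take $\ell(s)=s$ in Theorem B.6. For uniform labels, Hoeffding's inequality and a union bound give $|\langle\mu^{\rm adv},z\rangle|\lesssim(\mathbb E_n\langle x_n,z\rangle^2/N)^{1/2}$ on $Z$. The mean of the right side is at most $\|\Sigma\|_F/\sqrt N\le\sigma\sqrt{d/N}$. ∎

**Proof of Theorem 3.5.** The first bound is (A4). In (A5), we have $\mu^{\rm adv}=-\mu$. By Cauchy–Schwarz, (A3), and (A1), replacing $\bar\Phi(z)$ by $\Phi_*$ costs
$$\tilde O\Big(\epsilon\sqrt\lambda\Big(\omega+\nu+\frac{\sigma+\epsilon}{\sqrt d}\Big)\Big)\lesssim\frac\epsilon{\|\mu\|}\mathcal E+\epsilon^2\sqrt{\frac\lambda d}.\qquad∎$$

**Proof of Corollary 3.6.** Take $\delta=1/d$, so $\Lambda=O(\ln d)$. The following hold with probability tending to one. Since $N,M\ge d$, (T1) bounds the second-moment matrices of the noise by $O(1)I$. Hence $\Sigma\preceq4\mu_0\mu_0^\top+O(1)I$, and
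$$\lambda=O(R^2),\qquad\lambda_2=O(1),\qquad\sigma=O(1+R^2/\sqrt d).$$
Gaussian tail bounds give $\nu=O(R^2/d+\sqrt{\ln d/d})$ and $\|\mu-\mu_0\|=O(1)$. They also give $\langle\mu,z\rangle=yR^2+O(R\sqrt{\ln d})$ for every test point with label $y$.

Thus $\omega+\nu=O(1/B)$, and Assumption 3.2 holds for large $C_0$. Choosing $k=1$ gives $\mathcal E=O(R^2/B)$. With $\rho=R^2/2$, the right side of (1) is $\tilde O(1/B)=o(1)$ in the first two cases. For flipped labels, $\epsilon/\|\mu\|\to\eta$ and both errors in Theorem 3.5 are $o(R^2)$. Markov's inequality completes the proof. ∎

### B.3 Networks of Any Width

**Proof of Theorem 3.7.** Constants in this proof may depend on $\delta$. Chernoff's bound gives $\mathbb P[\|\alpha\|\le t]\le(\sqrt e\,t)^m$ for $t<1$. Together with (T1), this shows that with probability at least $1-\delta$, both networks satisfy
$$\|\alpha\|\ge c,\qquad\sqrt d\,\|V_0\|+\|a^1_0\|\le C\sqrt{m+d}.$$
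The rest is deterministic. Fix $z$ satisfying (2), and write $\varsigma:=\operatorname{sgn}\langle\mu,z\rangle$ and $\Gamma:=\Gamma(z)$.

*Prediction of $f$.* Integrating the flow, the $i$th row of $V$ moves by $T_f\alpha_i\psi_i$. Here $\psi_i=\mathbb E_nc_{n,i}y_nx_n$, and $c_{n,i}\in[\gamma,1]$ is a time-averaged slope. The bias moves by at most $T_f|\alpha_i|$. From $|c_{n,i}-\frac{1+\gamma}2|\le\frac{1-\gamma}2$ and Lemma A.1,
$$\varsigma\langle\psi_i,z\rangle\ge\Gamma,\qquad\|\psi_i\|\le\sqrt\lambda .$$
Every secant slope of $\phi$ is at least $\gamma$. Therefore, for large $C_*$,
$$\varsigma f(z)\ge\gamma T_f\|\alpha\|^2(\Gamma-1)-C\|\alpha\|\sqrt{m+d}>0 .$$

*Perturbations.* Let $s_i\in[\gamma,1]$ be the final slopes at $x_n$. Then
$$\nabla_xf(x_n)=\xi+T_f\sum_i\alpha_i^2s_i\psi_i,\qquad\|\xi\|\le\|V_0\|\|\alpha\| .$$
Put $W:=T_f\sum_i\alpha_i^2s_i\ge\gamma T_f\|\alpha\|^2$. By (2), $\|\xi\|\|z\|\le W\Gamma/2$. Since $\Gamma\le\sqrt\lambda\|z\|$, this also gives $\|\xi\|\le W\sqrt\lambda/2$. Hence
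$$\varsigma\langle u_n,z\rangle\ge\frac{W\Gamma/2}{3W\sqrt\lambda/2}=\frac\Gamma{3\sqrt\lambda}.$$

*Prediction of $g$.* Let $\beta$ be the readout of $g$. Its $i$th preactivation at $z$ moves by
$$T_g\beta_i\,\mathbb E_nc_{n,i}'\big(\epsilon\langle u_n,z\rangle+y_n^{\rm adv}(\chi\langle x_n,z\rangle+1)\big),\qquad c_{n,i}'\in[\gamma,1].$$
After multiplication by $\varsigma$, the average is at least
$$\Gamma':=\frac{\gamma\epsilon\Gamma}{3\sqrt\lambda}-1-\chi\,\mathbb E_n|\langle x_n,z\rangle| .$$
By (2), $\Gamma'>0$ and $\varsigma g(z)\ge\gamma T_g\|\beta\|^2\Gamma'-C\|\beta\|\sqrt{m+d}>0$. ∎

### B.4 Counterexample

**Proof of Proposition 3.8.** Let $z:=\sqrt d\,e_1$ and $N:=200(d-1)$. The samples $(z,+1)$, $(z,-1)$, and $(-z,-1)$ make up 10%, 19%, and 10% of the dataset. The remaining 61% are *background* samples: 61 copies of each of $(\sqrt d\,e_j,+1)$ and $(\sqrt d\,e_j,-1)$, for $2\le j\le d$. Thus $\mu=z/100$.

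*The kernel sums.* The Gaussian orthant formula gives
$$\Phi(x,x')=\frac14+\frac1{2\pi}\arcsin\frac{\langle x,x'\rangle+d}{\sqrt{(\|x\|^2+d)(\|x'\|^2+d)}}.$$
This equals $1/2$, $1/3$, and $1/4$ for equal, orthogonal, and opposite inputs of norm $\sqrt d$. Also, $\Phi(r_n,z)=3/8+O(c_0)$. The background samples cancel in
$$\psi(x):=\mathbb E_ky_k\Phi(x,x_k)x_k=\big(0.1\,\Phi(x,-z)-0.09\,\Phi(x,z)\big)z .$$
Hence $\psi(z)=-0.02z$, $\psi(-z)=0.0275z$, and $\psi(x)=z/300$ on the background. It follows that $\hat f(z)=-0.02d$ and
$$\frac{\hat g_a(z)}d=\frac38\Big(-0.29\cdot0.02+0.1\cdot0.0275+\frac{0.61}{300}\Big)+O(c_0).$$
The bracket is below $-10^{-3}$, so $\hat g_a(z)\le-cd$ for small $c_0$.

*The trained networks.* Apply Lemma A.2 to both networks with $\delta=1/d$. At any training input or at $z$, the $i$th preactivation moves by at most $d+1$ times the absolute readout weight. Lemma A.3 with $\zeta=0$ gives $\kappa_t\lesssim d/\sqrt m$. Since $L=1$, every admissible $b^1$ is within $\tilde O(d^{-1/4})$ of $b_0^1$. By Bernstein's inequality, $\Phi_0=\Phi+\tilde O(m^{-1/2})$. All inner products of admissible vectors therefore equal $\Phi+o(1)$, uniformly. Integrating the flow and using (A2),
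$$f(z)=-0.02d+o(d),\qquad\Delta V^\top b_T^1(x_n)=\psi(x_n)+o(\sqrt d),$$
$$g(z)=\epsilon\,\mathbb E_n\Phi(r_n,z)\langle u_n,z\rangle+o(d).$$

At a background input $x$, we have $\mathbb E_n|\langle x_n,x\rangle+1|\le3$, so $|\Delta h_i^1(x)|\le3|\alpha_i|$. By Lemma A.3, $S:=S_T^1(x)$ has size $\tilde O(\sqrt m)$. Lemma A.2(c,d) gives
$$\|V_0^\top b_T^1(x)\|\le\|V_0^\top b_0^1(x)\|+\|P_SV_0\|\|P_S\alpha\|\lesssim1 .$$
Thus $\nabla_xf(x)=z/300+o(\sqrt d)$, and $u_n=e_1+o(1)$ on the background. On the other samples, $\langle u_n,z\rangle\ge-\sqrt d$. Consequently,
$$g(z)\ge c_0d\Big(\frac38(0.61-0.39)-O(c_0)\Big)-o(d)\ge cd$$
for small $c_0$ and large $d$. ∎
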